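# The Curse of Horizon Is All or Nothing: Boosting Weak Estimators in Off-policy Value Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling needs exponentially many trajectories, in the horizon $H$, to evaluate one policy from data collected by another. We show that reweighting schemes only slightly better than zero weights can be boosted to any accuracy at a sub-exponential cost. No model, function class or mixing condition is required. For example, if the two policies induce state distributions within total variation $0.49$ from every state and at every lag, then $\exp(H^{1-\Omega(1)})$ trajectories suffice in any state space. Boosting also yields a sharp threshold for *every* class of environments, when each episode may come from a different member of the class. There is a rate $R$ such that $e^{(R+o(1))H}$ episodes are needed for any nontrivial accuracy and suffice for every fixed accuracy. Finally, we determine the price of boosting. Weights with bias $\eta<1$ lead to a stretched-exponential minimax sample complexity, with exponent $(1+o(1))/\log_2(1/\eta)$ as $\eta\to0$. At $\eta=1$ the complexity is exponential.

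## 1 Introduction

Off-policy value evaluation asks for the value of a target policy, given trajectories from a behavior policy. Jiang and Li (2016) identified its central trade-off. Model-based estimates have a bias that is hard to control, while importance sampling (IS) has a variance exponential in the horizon. Their doubly robust (DR) estimator removes the bias. Their Cramér–Rao bound shows that in tree MDPs no unbiased estimator removes the exponential variance.

Later work escapes this *curse of horizon* mainly in two ways. One replaces products of action ratios by learned state ratios or value functions, whose approximation error remains as bias. The other assumes that the system forgets its past and discards old ratios. Neither applies when the system has long memory and every available correction is wrong by a constant amount.

We ask whether such crude corrections are enough. This is the analogue of asking whether weak learning implies strong learning (Schapire, 1990). There are three results.

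1. **Weak estimators can be boosted** (Theorem 1). The zero weight has bias $1$. From bounded-variance weights with any bias $\eta<1$, we construct weights with arbitrarily small bias and variance $\exp(\tilde O(H^{\alpha}))$, where $\alpha<1$. Constant weights qualify when the state distributions overlap enough, and then nothing has to be learned.
2. **The curse of horizon is all or nothing** (Theorem 2). For populations drawn from any class of environments, the exponential growth rate of the minimax sample complexity exists and does not depend on the accuracy.
3. **The stretched exponential is unavoidable** (Theorem 3). Our upper and lower exponents agree to first order as $\eta\to0$, and the threshold $\eta=1$ is exact.

## 2 Related Work

Marginalized IS and its doubly robust versions use state ratios in place of trajectory ratios (Liu et al., 2018; Xie et al., 2019; Kallus and Uehara, 2020). Recent guarantees need only a realizable ratio (van der Laan and Kallus, 2026), or linear value functions for all policies together with coverage (Tkachuk et al., 2025). Coverage and a realizable target value function are not enough (Foster et al., 2022; Jia et al., 2024). Hu and Wager (2023) obtain minimax rates under mixing, in a model with hidden states and episode-specific dynamics like that of Section 5.1.

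The closest statistical work is Shi et al. (2021), who debias repeatedly using conditional density ratios. Their nuisance errors tend to zero while the discount is fixed. Here the error is fixed while the horizon grows. Expansions in the difference of two policies appear in Tang et al. (2020) and Farias et al. (2022). Chatterjee and Diaconis (2018) show that IS has a sharp sample-size threshold when the log-ratio concentrates. Theorem 2 gives such a threshold for the best estimator over an arbitrary class.

Several of our tools have antecedents.

- Truncated products of approximation errors are used in derandomization (Braverman et al., 2018; Chattopadhyay and Liao, 2020; Cohen et al., 2021; Pyne and Vadhan, 2021). Those constructions start from errors that are inverse polynomial in the length. We start from any constant below one. Appendix B adapts their graded recursion.
- The duality step in Theorem 2 follows Donoho and Liu (1991) and Polyanskiy and Wu (2019).
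- The lower bound combines recursive amplification in the style of Valiant (1984) with the random state labels of Foster et al. (2022).

## 3 Background

### 3.1 Markov Decision Processes

A trajectory is $(s_1,a_1,r_1,\dots,s_H,a_H,r_H,s_{H+1})$, with $r_t\in[0,1]$. The state space is arbitrary, and the state may include the time. The behavior policy $\pi_0$ and the target policy $\pi_1$ are Markov and known, with $\pi_1\ll\pi_0$. Expectations are under $\pi_0$ unless marked otherwise.

### 3.2 Off-policy Value Evaluation

We estimate $v=\mathbb E_{\pi_1}\sum_t r_t$ from $n$ independent trajectories of $\pi_0$. Let $\rho_t=\pi_1(a_t|s_t)/\pi_0(a_t|s_t)$. Throughout, $\mathbb E[\rho_t^2\mid s_t]\le C$ for a constant $C\ge2$.

Given a bounded guess $\widehat Q$, put $\widehat V(s)=\mathbb E_{a\sim\pi_1(\cdot|s)}\widehat Q(s,a)$ and $\widehat V(s_{H+1})=0$. Consider the estimate

$$
\widehat V(s_1)+\sum_{t=1}^H u_{t-1}\,\rho_t\big(r_t+\widehat V(s_{t+1})-\widehat Q(s_t,a_t)\big),\qquad u_0=1. \tag{1}
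$$

With $u_t=\rho_1\cdots\rho_t$, this is the unbiased DR estimator. We will replace these products.

### 3.3 Weak Weights

A *block* is a set $I=\{h,\dots,t\}$ of consecutive steps. A *weight* on $I$ is a real function $u$ of $(s_h,a_h,\dots,s_t,a_t,s_{t+1})$. Define

$$
(T_uf)(s)=\mathbb E[u\,f(s_{t+1})\mid s_h=s],\qquad \|u\|^2=\sup_s\mathbb E[u^2\mid s_h=s].
$$

Operators carry the norm induced by the sup norm. The exact weight $\rho_I=\prod_{i\in I}\rho_i$ gives the transition operator $P_I$ of $\pi_1$ across $I$, and $\|P_I\|=1$. Set

$$
\operatorname{bias}(u)=\|T_u-P_I\|.
$$

For weights $u,u'$ on consecutive blocks, the Markov property gives

$$
T_{uu'}=T_uT_{u'},\qquad \|uu'\|\le\|u\|\,\|u'\|. \tag{2}
$$

**Definition 1.** A family of known weights $w_I$, one per block, is *$\eta$-weak* if $\operatorname{bias}(w_I)\le\eta$ and $\|w_I\|^2\le C$ for every $I$.

Zero weights are always $1$-weak. For examples with $\eta<1$, let $\kappa_I(s,s')$ be the density ratio of the end state under $\pi_1$ and $\pi_0$, given the start state $s$.

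- **No correction.** The bias of $w_I\equiv1$ is twice the largest total variation distance between the two end-state distributions.
- **Overlap with any constant.** Suppose $\kappa_I\ge c$ with probability at least $3/4$ from every start state, where $c\in(0,1]$. Then $w_I\equiv c$ has bias at most $1-c/2$, because $\mathbb E|\kappa_I-c|=1+c-2\mathbb E\min(\kappa_I,c)$.
- **A wrong simulator.** Suppose $\|\kappa_I\|^2\le C$ and an estimate $\hat\kappa_I$ is within a factor $K$ of $\kappa_I$. Then $w_I=\hat\kappa_I/K$ has bias at most $1-K^{-2}$.

## 4 A Boosted Estimator

### 4.1 The Estimator

Cut a block into $m$ pieces. By (2), the product of the differences $\rho_I-w_I$ over all pieces has an operator of norm at most $\eta^m$. Terms in which almost all pieces contribute a difference are negligible too. We can therefore replace a constant fraction of the exact pieces by weak ones, and repeat inside the pieces that remain.

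A *monomial* on a block $B$ is a product of weights along a partition of $B$ into blocks. Each factor is *weak* ($w_I$) or *exact* ($\rho_I$). Each exact factor is marked *open* or *closed*. A *round* with parameters $(b,N)$ acts on each monomial of a signed sum as follows.

1. Cut every open factor into at most $b$ pieces, and possibly one remainder, which is marked closed.
2. Write each piece as $w_I+(\rho_I-w_I)$ and multiply out. Delete every term containing more than $N$ differences.
3. Multiply out the surviving differences. The exact factors they produce are open.

Fix $X>0$ and $z>1$, and let $\lambda=\log(2+\eta z)/\log z$. Start from $\rho_B$, cut into at most $N_0$ open factors. For $i=0,\dots,L-1$, apply a round with parameters $(b_i,N_{i+1})$, where $D_0=0$ and

$$
D_{i+1}=D_i+b_iN_i,\qquad N_{i+1}=\frac{X+2D_i}{\log z}+\lambda b_iN_i. \tag{3}
$$

These numbers need not be integers. We call the result the *boosted weight* on $B$. The boosted estimator is the sample average of (1), with $u_t$ the boosted weight on $\{1,\dots,t\}$.

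### 4.2 Bias and Variance Analysis

The next two results are proved in Appendix A.

**Lemma 1.** *Suppose every weak factor used has bias at most $\eta<1$. Then the boosted weight has bias at most $Le^{-X}$. It is a signed sum of at most $3^{D_L}$ monomials, each with at most $D_L$ weak factors and $N_L$ open factors. For every $\theta\ge1$,*

$$
D_L+N_L\le(X+\theta N_0)\prod_{i<L}\gamma_i,\qquad \gamma_i=\max\Big\{1+\frac{\theta}{\log z},\ b_i\Big(\lambda+\frac2\theta\Big)\Big\}.
$$

*One can choose $z$, $\theta$, $\bar\lambda<1$ and an integer $b_\eta\ge2$, depending only on $\eta$, so that $\gamma_i=\bar\lambda b_i$ whenever $b_i\ge b_\eta$.*

Thus open factors become shorter faster than they become more numerous.

**Theorem 1.** *For every $\eta\in(0,1)$ there are $\alpha\in(0,1)$ and $c\ge1$ with the following property. Given $\eta$-weak weights, a block $B$ and $\varepsilon\in(0,1/3]$, one can construct a weight $u$ on $B$ with*

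$$
\operatorname{bias}(u)\le\varepsilon,\qquad \|u\|^2\le(9C)^D,\qquad D=c\,H^{\alpha}\log^{1-\alpha}(H/\varepsilon).
$$

*It is a signed sum of at most $3^D$ monomials. Each has at most $D$ factors, and its exact factors are single steps. The partitions and signs do not depend on the MDP. For $\eta<e^{-12}$ one can take $\alpha=12/\log(1/\eta)$ and $c=34$.*

IS has the corresponding bound $\|\rho_B\|^2\le C^H$. Theorem 1 replaces $H$ by a smaller power of $H$. It is consistent with the Cramér–Rao bound of Jiang and Li, which concerns exactly unbiased estimators.

### 4.3 Confidence Intervals

Build each $u_t$ with bias $\varepsilon_0$, and let $e_t(s)=\mathbb E[\rho_t(r_t+\widehat V(s_{t+1})-\widehat Q(s_t,a_t))\mid s_t=s]$. Since DR is unbiased, the boosted estimator has bias at most $\varepsilon_0\sum_t\|e_t\|_\infty$. In particular, it remains unbiased when $\widehat Q$ is correct.

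With $\widehat Q=0$, the bias is at most $H\varepsilon_0$, and the second moment of (1) is at most $H^2C(9C)^D$. Chebyshev's inequality gives a level $1-\delta$ interval of half-width

$$
H\varepsilon_0+H\sqrt{C(9C)^D/(n\delta)}.
$$

Let $n^*(H,\eta,\varepsilon)$ be the least $n$ for which some estimator has error at most $\varepsilon$ with probability at least $2/3$ on every problem supplied with $\eta$-weak weights. For $\varepsilon\le1/2$, taking $\varepsilon_0=\varepsilon/(2H)$ gives

$$
n^*(H,\eta,\varepsilon)\le 13H^2C(9C)^D\varepsilon^{-2},\qquad D=c\,H^\alpha\log^{1-\alpha}(2H^2/\varepsilon). \tag{4}
$$

There are at most $3^D$ monomials per weight, so the running time is polynomial in this sample size.

### 4.4 An Extension

For small $\eta$, it is better to give each block its own accuracy budget. The resulting exponent is optimal to first order. The proof is in Appendix B.

**Proposition 1.** *For sufficiently small $\eta$ there is $\alpha_+(\eta)=(1+o(1))/\log_2(1/\eta)$, as $\eta\to0$, with the following property. From $\eta$-weak weights one can construct, on any block, a weight with bias at most $\varepsilon\le1/3$ and*

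$$
\log\|u\|\le A(\eta,C)\,H^{\alpha_+(\eta)}\log(2H)\log(1/\varepsilon).
$$

## 5 Hardness of Off-policy Value Evaluation

### 5.1 A Sharp Threshold for Every Class

The difficulty of evaluation depends on what is known in advance. We now allow that knowledge to be an arbitrary class of environments, and we allow arbitrary estimators.

**Definition 2.** Fix finite observation and action sets, and stationary policies $\pi_0,\pi_1$ that depend on the current observation.

- An *environment* is a stationary transition kernel on a countable hidden state space, with a map from states to observations. Let $\mathcal M$ be any nonempty class of environments.
- A *unit* consists of an environment in $\mathcal M$, a start state, and a function $f$ from states to $[-1,1]$. A *population* is a finitely supported distribution over units.
- In each episode, a fresh hidden unit runs $\pi_0$ for $H$ steps. We see $\omega=(o_1,a_1,\dots,a_H,o_{H+1})$ and a final reward $y\in\{\pm1\}$ with conditional mean $f(s_{H+1})$.

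Let $n_{\mathcal M}(H,\varepsilon)\ge1$ be the least number of episodes that suffices to estimate $v=\mathbb E_{\pi_1}y$ within $\varepsilon$, with probability at least $2/3$, for every population.

Guessing zero achieves $\varepsilon=1$ without data.

**Theorem 2.** *For every class $\mathcal M$ there is $R\in[0,\log C]$ such that*

$$
\lim_{H\to\infty}\frac1H\log n_{\mathcal M}(H,\varepsilon)=R\qquad\text{for every }\varepsilon\in(0,1).
$$

*Moreover, suppose $\log n_{\mathcal M}(H,\eta)=O(H^\beta)$ for some $\eta,\beta\in(0,1)$. Then there is $\beta'<1$ such that $\log n_{\mathcal M}(H,\varepsilon)=O(H^{\beta'})$ for every $\varepsilon\in(0,1)$.*

**Implication.** For large $H$, $e^{(R-\delta)H}$ episodes cannot guarantee error $0.99$, while $e^{(R+\delta)H}$ episodes guarantee error $0.01$. To show that a class escapes the exponential curse, it is enough to find a sub-exponential estimator that beats guessing by a constant.

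**Proof of Theorem 2.** The proof has four steps. Fix $\eta\in(0,1)$ and put $\eta'=(1+\eta)/2$.

**1) Any weak estimator yields a weak weight.** Let $n=n_{\mathcal M}(\ell,\eta)$. We claim that one function $w(\omega)$ satisfies

$$
\operatorname{bias}(w)\le\eta',\qquad \|w\|^2\le72n \tag{5}
$$

on blocks of length $\ell$ in every environment of $\mathcal M$.

For a population, write $m(\omega)=\mathbb E[y\mid\omega]$. Suppose $v>\eta$. Negating every $f$ gives a population of value $-v$. The estimator distinguishes the two, so their $n$-episode laws are at total variation distance at least $1/3$.

Each one-episode law has $\chi^2$-divergence $\mathbb Em^2$ from the law in which $y$ is a fair coin. By $\mathrm{KL}\le\chi^2$, Pinsker's inequality and the triangle inequality, the distance is at most $\sqrt{2n\,\mathbb Em^2}$. Hence $v>\eta$ implies $18n\,\mathbb Em^2\ge1$.

Define

$$
\Gamma(w)=v-\mathbb E[wy]+\frac{\mathbb E[w^2]}{72n}.
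$$

Since $v\le1$, every population satisfies $\min_w\Gamma(w)=v-18n\,\mathbb Em^2\le\eta$.

The payoff $\Gamma$ is convex in $w$. It is linear in the finite-dimensional vector with entries $v$, $p_\omega=\Pr(\omega)$ and $q_\omega=\mathbb E[y\mathbf 1_\omega]$. These vectors form a bounded convex set. The bound on the minimum extends to its closure, because $\mathbb Em^2=\sum_\omega q_\omega^2/p_\omega$ is continuous on $\{|q_\omega|\le p_\omega\}$, with $0/0=0$.

The minimax theorem (Sion, 1958) allows the infimum over $w$ and the maximum over this compact convex set to be exchanged. So some $w$ has $\Gamma(w)\le\eta'$ for every unit. Taking $f=0$ gives the second bound in (5). Dropping the quadratic term and maximizing over $f$ and the start state gives the first.

**2) Choice of scales.** Let $R=\liminf_\ell \ell^{-1}\log n_{\mathcal M}(\ell,\eta)$. IS shows that $R\le\log C$. Fix $\varepsilon\in(0,1)$ and $\delta>0$. By (5), there are arbitrarily large *good* lengths $\ell$ having a weight with bias at most $\eta'$ and $\|w\|^2\le e^{(R+\delta)\ell}$. By stationarity, this weight can be used on any block of length $\ell$.

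Take $z,\theta,\bar\lambda,b_{\eta'}$ from Lemma 1. Choose $L$ so large that, with $X=\log(2L/\varepsilon)$,

$$
(X+\theta)\bar\lambda^L\le\delta.
$$

Choose an integer $b\ge\max\{b_{\eta'},L/\delta\}$, and good lengths $\ell_1>\dots>\ell_L$ with $\ell_i\ge b\ell_{i+1}$. Let $H=\ell_0$ be any horizon with $H\ge b\ell_1$.

**3) Boosting.** Start with one open factor. In round $i$, cut each open factor into $b_i=\lfloor\ell_i/\ell_{i+1}\rfloor$ pieces of length $\ell_{i+1}$ and a closed remainder. By Lemma 1, the resulting weight $u(\omega)$ has bias at most $\varepsilon/2$ in every environment, and

$$
(D_L+N_L)\,\ell_L\le(X+\theta)\bar\lambda^LH\le\delta H.
$$

Consider one monomial. Its open factors have total length at most $\delta H$. Each round closes a total length of at most $H/b$, so its closed factors also have total length at most $\delta H$. Its weak factors have total length at most $H$. There are at most $3^{\delta H}$ monomials, so (2) gives

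$$
\|u\|^2\le 9^{\delta H}C^{2\delta H}e^{(R+\delta)H}.
$$

Averaging $uy$ and applying Chebyshev's inequality bounds $n_{\mathcal M}(H,\varepsilon)$ by $13\varepsilon^{-2}$ times the right side. Since $\delta$ was arbitrary,

$$
\limsup_H\frac{\log n_{\mathcal M}(H,\varepsilon)}H\le\liminf_H\frac{\log n_{\mathcal M}(H,\eta)}H.
$$

This holds for all $\varepsilon,\eta\in(0,1)$, so all these limits exist and coincide.

**4) Stretched exponentials.** Under the second hypothesis, (5) gives weights with $\log\|w_I\|^2=O(|I|^\beta)$ on all blocks. Use them in the construction of Theorem 1, with accuracy $\varepsilon/2$. Its bias and monomial counts do not depend on the norms of the weights, and $D=O(H^{\alpha'})$ for any fixed $\alpha'\in(\alpha,1)$.

By concavity, the weak factors of a monomial satisfy $\sum_I|I|^\beta\le D^{1-\beta}H^\beta$. Therefore $\log\|u\|^2\le O(D+D^{1-\beta}H^\beta)$. The claim follows with $\beta'=\beta+\alpha'(1-\beta)$. ∎

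### 5.2 The Price of Boosting

In supervised learning, boosting has polynomial overhead. Here it cannot, even when constant weights are almost correct and all state ratios are polynomially bounded. The next two results are proved in Appendix C. Both use two actions, a uniform $\pi_0$ and a deterministic $\pi_1$.

**Theorem 3.** *Let $b\ge34$ and $K,L\ge1$ be integers with $Kb^L<H$, and put $p=16/b^2$. There is a family of finite MDPs in which $w_I\equiv1$ is $(96/b)$-weak and $\kappa_I\le2^{L+1}$ on every block. Any estimator with error less than $p^K/2$, with probability at least $2/3$ throughout this family, needs*

$$
n\ge \tfrac1{32}\,p^{-K2^L}.
$$

**Observation 1.** *There is a family in which $w_I\equiv1$ is $1$-weak and $\kappa_I\le2$, but error less than $1/2$ requires $n\ge2^{H-3}$.*

**Corollary 1.** *Fix $C\ge2$.*

*(a) For fixed $\eta\in(0,1)$ and $0<\varepsilon\le\eta^2/1200$,*

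$$
H^{\alpha_--o(1)}\le\log n^*(H,\eta,\varepsilon)\le H^{\alpha_++o(1)},
$$

*where $0<\alpha_-\le\alpha_+<1$ depend only on $\eta$. Both exponents are $(1+o(1))/\log_2(1/\eta)$ as $\eta\to0$.*

*(b) If $\eta\le H^{-a}$ for a fixed $a>0$, then $n^*$ is polynomial in $H$ and $1/\varepsilon$. If $\eta=H^{-o(1)}$, it is not.*

*(c) For $\eta=1$ and fixed $\varepsilon<1/2$, $\log n^*=\Theta(H)$.*

*Proof.* Put $b=\lceil96/\eta\rceil$.

For (a), apply Theorem 3 with $K=1$ and $L=\lfloor\log_b(H-1)\rfloor$. Here $p/2>\eta^2/1200$, and we obtain $\alpha_-=1/\log_2b$. The upper bounds follow from Theorem 1 and Proposition 1 as in (4).

For (b), if $\eta\le H^{-a}$ and $H$ is large, then $H^\alpha\le e^{12/a}$ in (4). IS handles bounded $H$. If $\eta=H^{-o(1)}$, take $K=\lceil\log H/\log(1/p)\rceil$ and $L=\lfloor\log_b((H-1)/K)\rfloor$, which tends to infinity. Accuracy $p^K/3=H^{-1-o(1)}$ then requires $H^{2^L}/32$ trajectories.

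Part (c) follows from Observation 1 and IS. ∎

## 6 Conclusions

A correction for distribution shift need not be accurate to remove the exponential dependence on the horizon. Any uniform advantage over zero weights can be amplified, at a stretched-exponential cost that is unavoidable. For heterogeneous populations, this gives every class of environments a single exponential rate of sample complexity.

The results have limits. Weak weights must work from every start state, and the constants are too large for direct practical use. Theorem 2 uses episode-specific environments and gives no formula for $R$. The exact exponent in Corollary 1(a) remains open for each fixed $\eta$.

## Appendix A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Suppose that before round $i$ there are at most $3^{D_i}$ monomials, each with at most $D_i$ weak and $N_i$ open factors. This holds for $i=0$.

A monomial has $m\le b_iN_i$ pieces, and so produces at most $\sum_j\binom mj2^j=3^m$ monomials. Each has at most $D_i+m$ weak factors and at most $N_{i+1}$ open factors. This proves the counts.

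The operators of an exact factor, a weak factor and a difference have norms at most $1$, $2$ and $\eta$, respectively. By (2) and (3), the terms deleted from one monomial have total operator norm at most

$$
2^{D_i}\sum_{j>N_{i+1}}\binom mj\eta^j2^{m-j}
\le2^{D_i}z^{-N_{i+1}}(2+\eta z)^{b_iN_i}
=2^{D_i}e^{-X-2D_i}.
$$

Since $6<e^2$, the whole round changes the operator by at most $e^{-X}$. The initial weight is exact, so the final bias is at most $Le^{-X}$.

Put $\Phi_i=X+2D_i+\theta N_i$. By (3),

$$
\Phi_{i+1}=(X+2D_i)\Big(1+\frac\theta{\log z}\Big)+\theta N_i\,b_i\Big(\lambda+\frac2\theta\Big)\le\gamma_i\Phi_i.
$$

As $D_L+N_L\le\Phi_L$, the product bound follows.

Finally, take $z=4/(1-\eta)$. Then $2+\eta z=z-2$, so $0<\lambda<1$. Take $\theta=4/(1-\lambda)$, so that $\bar\lambda:=\lambda+2/\theta=(1+\lambda)/2<1$. The last claim holds with $b_\eta=\lceil(1+\theta/\log z)/\bar\lambda\rceil$. ∎

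**Proof of Theorem 1.** Let $X=\log(H/\varepsilon)\ge1$. If $X\ge H$, then $D\ge H$, and we take $u=\rho_B$, written as a product of single steps.

Otherwise take $N_0=\lceil X\rceil\le\min\{H,2X\}$, a common value $b_i=b$, and $L=\lceil\log_b(H/N_0)\rceil\le H$. Always cut as evenly as possible, with no remainder. After $i$ rounds, open factors have length at most $\lceil H/(N_0b^i)\rceil$. After $L$ rounds they are single steps.

By Lemma 1, the bias is at most $\varepsilon$. Every factor has norm at most $\sqrt C$, so $\|u\|^2\le(9C)^{D_L+N_L}$. Write $\gamma$ for the common value of $\gamma_i$. For any $\alpha\ge\log_b\gamma$,

$$
D_L+N_L\le(1+2\theta)X\gamma^L\le(1+2\theta)\gamma\,X^{1-\alpha}H^\alpha.
$$

For general $\eta<1$, use the parameters of Lemma 1 with $b=b_\eta$. Then $1<\gamma=\bar\lambda b<b$, so we can take $\alpha\in(0,1)$.

For $\eta<e^{-12}$, use $z=1/\eta$, $\theta=8$ and $b=2$. Then $\lambda=\log3/\log(1/\eta)<1/4$, so $\gamma=1+8/\log(1/\eta)\le2$. Hence $\log_2\gamma\le12/\log(1/\eta)$ and $(1+2\theta)\gamma\le34$. ∎

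## Appendix B. Proof of Proposition 1

Put

$$
d=\lfloor\log_2(1/\eta)\rfloor,\quad q=\lceil\sqrt d\rceil,\quad d'=d-q,\quad \xi=1-1/d,\quad b=\lfloor2^q/(5d)\rfloor.
$$

Take $\eta$ small enough that $b\ge2$ and $d'\ge1$. Cut the block recursively into at most $b$ nearly equal parts, down to single steps. The resulting tree has height at most $\lceil\log_bH\rceil$.

**Construction.** For each node $I$ and integer $x\ge d$, we define a weight $u_I^x$. Put $u_I^d=w_I$. For a single step and $x>d$, put $u_I^x=\rho_I$.

Otherwise let the children of $I$ be $I_j$, and put $\Delta_j^y=u_{I_j}^{y+1}-u_{I_j}^y$. Formally expand

$$
\prod_j\Big(w_{I_j}+\sum_{y\ge d}\Delta_j^y\Big).
$$

A term that uses $\Delta_j^{y_j}$ for $j\in J$ has *charge* $\sum_{j\in J}(y_j-q)$. For $x>d$, let $u_I^x$ be the sum of the finitely many terms with charge less than $Y=(x+2)/\xi$.

**Bias.** We show $\operatorname{bias}(u_I^x)\le2^{-x}$ by induction on the height. It is clear for single steps and for $x=d$.

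By induction, $\|T_{\Delta_j^y}\|\le2^{1-y}$, and the operators of the full expansion sum absolutely to $P_I$. Multiply each deleted term by $2^{\xi(\text{charge}-Y)}\ge1$ and sum over all terms. This gives

$$
\operatorname{bias}(u_I^x)\le2^{-\xi Y}\Big(1+\eta+\sum_{y\ge d}2^{1-y+\xi(y-q)}\Big)^b.
$$

The inner sum is at most $2^{1-q}/(1-2^{-1/d})\le4d\,2^{-q}$, and $\eta\le d\,2^{-q}$. The right side is therefore at most $2^{-x-2}e\le2^{-x}$.

**Second moment.** For $y=(k+t)d'$, with $k\ge1$ an integer and $t\in[0,1)$, define

$$
\psi(y)=k-1+2^t.
$$

This function is continuous and increasing, and $\max\{1,y/(2d')\}\le\psi(y)\le y/d'$.

It is also superadditive. The difference $\psi(y_1+y_2)-\psi(y_1)-\psi(y_2)$ equals $(2^{t_1}-1)(2^{t_2}-1)$ if $t_1+t_2<1$, and $(2-2^{t_1})(2-2^{t_2})/2$ otherwise.

Where it is differentiable, $\psi'/\psi\le(\log2)/d'$ and $y\psi'/\psi\le4\log2<3$. Thus $\psi(y+h)\le2^{h/d'}\psi(y)$ for $h\ge0$, and $\psi(y/\xi)\le\xi^{-3}\psi(y)$. Every retained term consequently satisfies

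$$
\sum_{j\in J}\psi(y_j+1)\le2^{(q+1)/d'}\sum_{j\in J}\psi(y_j-q)\le2^{(q+1)/d'}\psi(Y)\le\gamma\,\psi(x), \tag{6}
$$

where $\gamma=2^{(q+3)/d'}\xi^{-3}$.

Since $\psi$ grows linearly, there is $A_0=A_0(d,C)$ with $b\log(2\sqrt C(Y+2))\le A_0\psi(x)$ for all $x\ge d$. We claim that at height at most $\ell$,

$$
\log\|u_I^x\|\le A_0(\ell+1)\gamma^\ell\psi(x).
$$

This holds for single steps and for $x=d$. Otherwise there are at most $(Y+2)^b$ retained terms. By (2), (6) and induction, each has norm at most $(2\sqrt C)^b\exp(A_0\ell\gamma^\ell\psi(x))$. The triangle inequality proves the claim.

Take $x=\max\{d,\lceil\log_2(1/\varepsilon)\rceil\}$ at the root. The proposition follows with

$$
\alpha_+=\frac{\log_2\gamma}{\log_2b}=\frac{(q+O(1))/(d-q)}{q-O(\log d)}=\frac{1+o(1)}d.\qquad∎
$$

## Appendix C. Proofs of Theorem 3 and Observation 1

The actions are $\pm1$. The behavior policy is uniform, and the target always plays $+1$. An unknown sign $\sigma$ determines the reward.

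### C.1 Hiding the States

Start from a finite *latent* MDP whose state includes the time. At step $t$, replace latent state $z$ by the observed state $(t,\tau_t(z,i))$. Here $i$ is a fresh uniform index in $\{1,\dots,N\}$, and $\tau_t$ is a bijection onto a fixed set of labels. Every choice of bijections gives a fully observed MDP, with the same value, state ratios and bias of $w_I\equiv1$.

Draw the bijections uniformly and independently. Except with probability $n^2(H+1)/N$, the $n$ trajectories use distinct indices at each step. On this event, the labels at each step form a uniform tuple of distinct labels, independent of all latent states, actions and rewards.

Choose $N$ so that the exceptional probability is below $1/12$ for the sample sizes in question. Recovering $\sigma$ with probability $2/3$ needs total variation distance at least $1/3$. It therefore suffices to show that the laws of the actions and rewards alone, under $\sigma=\pm1$, are within distance $1/4$.

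### C.2 Proof of Observation 1

The latent state is a sign $z$, initially $+1$. Action $+1$ keeps it, and action $-1$ redraws it uniformly. The only reward is $r_H=\mathbf 1\{\sigma z_H=1\}$, so $v$ is $1$ or $0$.

Across any block, $\pi_1$ preserves the sign, and $\pi_0$ preserves it with probability at least $1/2$. This gives the bounds on bias and ratios. Unless the first $H-1$ actions are all $+1$, the reward is a fair coin. The two laws are thus within distance $n2^{-(H-1)}$, which is at most $1/4$ for $n\le2^{H-3}$. ∎

### C.3 Proof of Theorem 3

**1) Construction.** Let steps $1,\dots,Kb^L$ be the leaves of a tree, in order. The root has $K$ children, each the top of a complete $b$-ary tree of height $L$. Leaves have level $0$, and the root has level $L+1$.

Each leaf has a coin with heads probability $p$, tossed after its action. Each node at levels $1,\dots,L$ has an *entry coin*, tossed on entering its first leaf, and an *exit coin*, tossed on leaving its last leaf. Both have heads probability $p'$. All coins are independent of each other and of the actions.

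- A leaf *succeeds* if its coin is heads. Its *sign* is the action taken at that step.
- A node at levels $1,\dots,L$ succeeds if both its coins are heads and at least two children succeed. Its sign is the product of the signs of its first two successful children.
- The root succeeds if all its children do. Its sign is the product of their signs.

Since $b\ge34$,

$$
\Pr(\mathrm{Bin}(b,p)\ge2)\ge\binom b2p^2(1-p)^{b-2}\ge8p\Big(1-\frac1b\Big)\Big(1-\frac{16}b\Big)\ge4p.
$$

So we can choose $p'\le1/2$ with $p'^2\Pr(\mathrm{Bin}(b,p)\ge2)=p$. Every node below the root then succeeds with probability $p$.

The latent state contains the time and a record for each ancestor of the current leaf. The root records whether all its finished children succeeded and, if so, the product of their signs. Every other ancestor records its entry coin. If that coin is heads, it also records the number of successful finished children, capped at two, and the product of the counted signs. Nothing is recorded below an ancestor whose entry coin is tails, since that ancestor fails regardless. These records form a controlled Markov chain.

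At step $Kb^L+1$, only the root's record remains. The reward is $1$ if the root succeeded and its sign equals $\sigma$. All other rewards are zero, and later states contain only the time. Hence $v=p^K$ if $\sigma=+1$, and $v=0$ otherwise.

**2) Constant weights are weak.** Fix any state at step $h$, and a step $t$ with $h<t\le Kb^L+1$. Run both policies from that state with the same coins. Their states at step $t$ can differ only if a recorded sign involves an action at a step in $[h,t)$.

Let $\nu$, at level $j$, be the lowest common ancestor of leaves $h$ and $t$. If $t=Kb^L+1$, let $\nu$ be the root. Records above $\nu$ do not change between these steps. Call a node *fresh* if it is leaf $h$ or begins after step $h$. A fresh node succeeds with probability $p$, whatever the starting state. There are three ways for the states to differ.

- *Through a record below $\nu$.* An ancestor of $t$ at level $i<j$ is fresh. It records the sign of a child only if the $j-i$ entry coins at levels $i,\dots,j-1$ are heads and some child succeeds. The total probability is at most $\sum_{i<j}2^{-(j-i)}bp\le bp$.
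- *Through a fresh child of $\nu$.* If $\nu$ is not the root, some fresh child must succeed. If it is the root, its first fresh child must succeed. The probability is at most $bp$.
- *Through the child of $\nu$ containing $h$, when that child is not fresh.* Its sign must involve a leaf at or after $h$. The highest fresh node containing that leaf is then a successful child of an ancestor of $h$, at some level $i<j$. The $j-i$ exit coins of the ancestors of $h$ at levels $i,\dots,j-1$ must also be heads, and none has yet been tossed. The total probability is at most $\sum_{i<j}2^{-(j-i)}bp\le bp$.

The total variation distance is therefore at most $3bp=48/b$. So $w_I\equiv1$ has bias at most $96/b$.

**3) State ratios are bounded.** Given the start state and the coins, the state at step $t$ depends on the actions through at most $L+1$ products over disjoint sets of steps. Under $\pi_1$ they all equal $+1$. Under $\pi_0$ this has probability at least $2^{-(L+1)}$. Averaging over the coins gives $\kappa_I\le2^{L+1}$.

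**4) The sign $\sigma$ is hard to detect.** When the root succeeds, its sign is $\prod_{i\in W}a_i$ for a set $W$ of $K2^L$ successful leaves. The set $W$ is determined by the coins. Let $q_W$ be the probability that the root succeeds with set $W$. Then

$$
\sum_Wq_W=p^K,\qquad q_W\le p^{K2^L}.
$$

Given the actions $a$, the reward equals $1$ with probability $(p^K+\sigma F(a))/2$, where $F(a)=\sum_Wq_W\prod_{i\in W}a_i$. Distinct products are orthonormal under $\pi_0$, so

$$
\mathbb EF^2=\sum_Wq_W^2\le p^Kp^{K2^L}.
$$

Compare each of the two one-trajectory laws with the law obtained by setting $F=0$. Its $\chi^2$-divergence is

$$
\frac{\mathbb EF^2/4}{(p^K/2)(1-p^K/2)}\le p^{K2^L}.
$$

By Pinsker's inequality, the two $n$-trajectory laws are within distance $\sqrt{2np^{K2^L}}$. This is at most $1/4$ when $n\le p^{-K2^L}/32$. An estimate with error less than $p^K/2$ would recover $\sigma$, which Section C.1 rules out. ∎
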